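\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\GM}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}

\title{Sharper $\cL_p$ Limits in the Stochastic Control of Linear Plants:\\
Log-Concave Entropy and Exact Asymptotics for Dispersive Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how small the $\cL_p$ norm of the error signal can be when a single-input linear time-invariant plant with an additive input disturbance is stabilized by an arbitrary causal controller. Fang and Zhu bounded this norm from below in terms of the product $M$ of the magnitudes of the unstable poles and the entropy of the disturbance, and left tightness open. We first show that the entropy rate can be replaced by a log-concave entropy rate, which is never smaller and gives a nonzero bound even for discrete i.i.d.\ disturbances. We then find the optimal norm asymptotically along dispersive sequences of controllable plants, such as those obtained by repeating the poles of a fixed unstable plant. For $1<p<\infty$ and a stationary mixing disturbance with a finite moment of order $\max\{p,2\}$ and prediction error variance $\sigma^2>0$, the optimum under state feedback is
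$(1+o(1))\,M\sigma\sqrt{2\pi\ee}\,/\,[2\Gamma(1+1/p)(p\ee)^{1/p}]$.
For these plants the entropy in the lower bound can thus be raised to its Gaussian maximum, and the resulting bound is asymptotically exact. We also discuss the cases $p=2$ and $p=\infty$, a power-spectral form, and the plant output.
\end{abstract}

\section{Introduction}

Unstable poles limit the disturbance attenuation that feedback can deliver. The classical expression of this fact is the Bode integral \citep{Bode,Seron}, which concerns linear time-invariant (LTI) controllers. It does not settle what can be achieved under a non-quadratic criterion, where nonlinear controllers may do better even if the plant is linear and the disturbance is Gaussian.

Information theory yields limits that apply to all causal controllers. \citet{Zang} gave an entropic reading of the Bode integral, \citet{MDD} and \citet{MD} derived Bode-like inequalities with side information and noisy channels, and \citet{Okano} treated nonminimum-phase zeros; see \citet{Wan} and \citet{Li} for more recent developments. The work closest to ours is that of \citet{FZ}. For an LTI plant whose unstable poles have magnitudes with product $M$, and a disturbance $d$ whose conditional entropies converge to the rate $h_\infty(d)$, their main theorem states that the error signal obeys
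\begin{equation}\label{FZbound}
\limsup_{k\to\infty}\|e_k\|_p\ \ge\ \frac{M}{\kappa_p}\,2^{h_\infty(d)},
\qquad \kappa_p=2\,\Gamma\!\left(\frac{p+1}{p}\right)(p\ee)^{1/p},\quad \kappa_\infty=2 .
\end{equation}
They list the tightness of this bound, and ways of approaching it, as open questions. For $p=2$ the optimal value is classical (see, e.g., \citealp{BMF}). For $p\ne2$ we know of no published sharpening of \eqref{FZbound}, and of no controllers that approach it for Gaussian disturbances.

In this paper, we improve \eqref{FZbound} in two steps. Theorem~\ref{t1} replaces $h_\infty(d)$ by a log-concave entropy rate $\hat h_\infty(d)\ge h_\infty(d)$. It holds for $1\le p\le\infty$, all integrable disturbances, and all plants whose unstable modes are controllable. For i.i.d.\ disturbances the gain is strict unless the distribution is log-concave. Theorem~\ref{t2}, our main result, concerns \emph{dispersive} sequences of plants $P_\ell$, whose all-pass factors delay different frequencies by increasingly different amounts. Repeating the poles of any plant with $M>1$ produces such a sequence. For controllable plants, $1<p<\infty$, and a stationary mixing disturbance with a finite moment of order $\max\{p,2\}$, we prove that the optimal norm $\gamma_p$ satisfies
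\begin{equation}\label{main}
\lim_{\ell\to\infty}\frac{\gamma_p(P_\ell)}{M_\ell}=\frac{\sqrt{2\pi\ee}\,\sigma}{\kappa_p},
\end{equation}
where $\sigma^2>0$ is the least mean-square error in predicting $d_k$ from its past. As a lower bound, \eqref{main} exceeds \eqref{FZbound} by the factor $\sqrt{2\pi\ee}\,\sigma\,2^{-h_\infty(d)}\ge1$, which is unbounded over disturbance distributions. As an upper bound, it is reached by nonlinear state feedback, and by output feedback for minimum-phase plants with unit delay whose initial state has a finite moment of the same order. In particular, for Gaussian disturbances the constant in \eqref{FZbound} cannot be improved. Theorem~\ref{t2} is asymptotic, and we obtain no rate of convergence.

The rest of the paper is arranged as follows. Section~2 collects definitions and tools, Section~3 contains the results and their proofs, and Section~4 concludes.

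Note that several ingredients come from earlier work. The unconditional log-concave entropy is, up to sign, the likelihood functional of \citet{DSS}. Our controllers are built from a triangular rearrangement in the sense of \citet{Rosenblatt} and \citet{Knothe}, taken along frequency rather than time. That a predictable shift of Gaussian noise can realize such a rearrangement is modeled on the F\"ollmer drift \citep{Follmer,Lehec}. Entropy bounds on nonlinear prediction errors appear in \citet{Kanter} and \citet{SSW}. Gaussian limits of multilinear forms are familiar from the invariance principle \citep{MOO}, and martingale-difference multipliers for causality constraints go back to \citet{RW}.

\section{Preliminaries}

Logarithms have base $2$, $\|x\|_p$ is the $\cL_p$ norm of a random variable, $\bar p=\max\{p,2\}$, and $p'=p/(p-1)$. We put
\[
c_p=\sqrt{2\pi\ee}/\kappa_p .
\]
Integrals over $\T^r$, where $\T=\R/2\pi\Z$, use normalized Lebesgue measure. The unit delay is denoted by $q$, and the value of a filter $F(q)$ at $q=\ee^{-\jj\omega}$ is written $F[\omega]$. Differential entropy is denoted by $h$, and $h_\infty(d)=\limsup_N h(d_0,\dots,d_{N-1})/N$. Stationarity is meant in the strict sense, and stationary processes are indexed by $\Z$. Such a process is \emph{mixing} if the covariance between any square-integrable function of it and the $t$-fold shift of another tends to zero as $t\to\infty$. Stationary functions of i.i.d.\ sequences are mixing, as are Gaussian processes with a spectral density.

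\begin{defn}
The \emph{log-concave entropy} of an integrable random variable $x$ given a random vector $y$ is
\[
\hat h(x|y)=\inf_f\ \E\left[-\log f(x|y)\right]\in[-\infty,\infty),
\]
where $f$ ranges over the bounded measurable functions such that each $f(\cdot|y)$ is a log-concave probability density. We write $\hat h(x)$ when there is no conditioning, and
\[
\hat h_\infty(d)=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\hat h(d_k|d_0,\dots,d_{k-1}).
\]
\end{defn}

\begin{lem}\label{lc}
We have $\hat h(x|y)\ge h(x|y)$ and $\hat h_\infty(d)\ge h_\infty(d)$ whenever the right-hand sides are defined. If $h(x)$ is finite and the distribution of $x$ is not log-concave, then $\hat h(x)>h(x)$. Moreover, $2^{\hat h(x)}\ge2\min_c\E|x-c|$ for every integrable $x$.
\end{lem}

\begin{proof}
The first claims follow from the nonnegativity of relative entropy and the chain rule. If $\hat h(x)=h(x)$ is finite, then by Pinsker's inequality the distribution of $x$ is a total-variation limit of log-concave distributions, and is therefore log-concave. For the last claim, let $x$ be nonconstant and split its distribution into a lower and an upper half, with means $a<b$. Then $b-a=2\min_c\E|x-c|$, and for a log-concave density $f$,
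\[
\E\log f(x)\le\frac{\log f(a)+\log f(b)}2\le\frac1{b-a}\int_a^b\log f\le-\log(b-a).\qedhere
\]
\end{proof}

We shall use the following standard results.
\begin{itemize}
\item[(F1)] Marginals of log-concave densities are log-concave \citep{Prekopa}.
\item[(F2)] Under a density $\ee^{-V}$ with $\nabla^2V\succeq aI$, $a>0$, one has $\mathrm{Var}\,F\le a^{-1}\E|\nabla F|^2$ \citep{BL}.
\item[(F3)] If an array of martingale differences satisfies $\E\max_jY_j^2\to0$ and $\sum_jY_j^2\to c$ in probability, with $c$ constant, then $\sum_jY_j\to\mathcal N(0,c)$ in distribution \citep{McLeish}.
\item[(F4)] Let $2\le s<\infty$. Martingale differences satisfy $\|\sum_jY_j\|_s^2\le C_s\sum_j\|Y_j\|_s^2$ \citep{Burkholder}. A polynomial $Q$ of degree $R$ in independent uniform signs, or in Gaussian variables, satisfies $\|Q\|_s\le(s-1)^{R/2}\|Q\|_2$ \citep[Chapter~5]{Janson}.
\end{itemize}

We also need the Wiener chaos expansion \citep{Janson}. Let $\{g_k\}_{k\in\Z}$ be i.i.d.\ standard Gaussian. A \emph{kernel} of order $r\ge1$ is a function $H(\omega)=\sum_{t\in\Z^r}\check H(t)\ee^{-\jj\langle t,\omega\rangle}$ in $\cL_2(\T^r)$ whose coefficients are real and invariant under permutations of $t_1,\dots,t_r$. With colons denoting Wick products, let
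\[
I_r(H)=\sum_t\check H(t)\,{:}g_{-t_1}\cdots g_{-t_r}{:}\,,
\qquad\text{so that}\quad \E[I_r(H)I_r(H')]=r!\int H\overline{H'} .
\]
Every function $X$ of $g$ in $\cL_s$, $1<s<\infty$, has chaos components $I_r(X_r)$. We say that $X$ has \emph{finite order} if $X=\sum_{r=1}^RI_r(X_r)$ for some $R$, and we set
\[
\GM(X)=2^{\int\log|X_1|},\qquad \Sigma\omega=\omega_1+\dots+\omega_r .
\]
Passing the stationary process generated by $X$ through a filter $F$ multiplies $X_r$ by $F[\Sigma\omega]$. If $X$ depends only on the spectral part of $g$ in a symmetric set $S\subset\T$, then $X_r$ vanishes outside $S^r$.

If $|U|=1$ and $U(-\omega)=\overline{U(\omega)}$, then multiplying each $X_r$ by $\prod_iU(\omega_i)$ amounts to an orthogonal transformation of $g$. It changes neither the distribution of $X$ nor the supports of its kernels. We call this operation \emph{rephasing}. When $\GM(X)>0$, spectral factorization lets us rephase so that $\check X_1(0)=\GM(X)$ and $\check X_1(t)=0$ either for all $t<0$ or, if we prefer, for all $t>0$.

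\begin{lem}\label{finite}
Let $1<s<\infty$, and let $X\in\cL_s$ be a centered function of $g$. Then $X$ is an $\cL_s$ limit of finite sums $I_1(X_1)+\sum_{r\ge2}a_rI_r(X_r)$ with $a_r\in\R$.
\end{lem}

\begin{proof}
By (F4) and duality, $\|I_r(X_r)\|_s\le C^r\|X\|_s$. Hence the Ornstein--Uhlenbeck semigroup satisfies $T_uX=\sum_r\ee^{-ru}I_r(X_r)$ in $\cL_s$ for large $u$. If $Y\in\cL_{s'}$ annihilates every $I_r(X_r)$, then $\E[Y\,T_uX]=0$ for large $u$. A symmetric Markov semigroup is analytic on $\cL_s$ \citep[Chapter~III]{Stein}, so this holds for all $u>0$, and $\E[YX]=0$ by continuity. By the Hahn--Banach theorem, $X$ lies in the closed span of its components. The first component of the approximants converges to $I_1(X_1)$, and may therefore be replaced by it.
\end{proof}

\section{Sharper $\cL_p$ Bounds in Feedback Control Systems}

In this section, we consider the loop
\begin{equation}\label{plant}
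x_{k+1}=Ax_k+Be_k,\qquad y_k=Cx_k,\qquad e_k=z_k+d_k,\qquad k\ge0 .
\end{equation}
Here $x_k\in\R^n$ is the state of the plant $P$, and $B\neq0$. The error $e_k$, the output $y_k$, the control $z_k$ and the disturbance $d_k$ are scalar, with $\E|d_k|<\infty$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$ with $|\lambda_i|>1$, counted with multiplicity. We assume that these modes are controllable, which is necessary for stabilization when $x_0$ has a density. Put
\[
M=\prod_{i=1}^m|\lambda_i|,\qquad \chi(q)=\det(I-qA),\qquad \chi_u(q)=\prod_{i=1}^m(1-\lambda_iq).
\]
A nonzero transfer function from $e$ to $y$ is written as $\rho q^\nu\psi(q)/\chi(q)$, with $\rho\ne0$ and $\psi(q)=\prod_i(1-\varphi_iq)$. We say that $P$ is \emph{minimum phase with unit delay} if $\nu=1$ and all the zeros satisfy $|\varphi_i|<1$.

The controller may use a random seed, and the pair formed by $x_0$ and the seed is independent of $d$. Let $\cG_k$ be generated by this pair and by all $d_j$ with $j<k$. A \emph{causal controller} $K$ is any choice of $\cG_k$-measurable controls $z_k$. This includes every deterministic or randomized law $z_k=K_k(y_0,\dots,y_k)$, as well as state feedback. We say that $K$ \emph{stabilizes} $P$ if $\limsup_k\E|x_k|^2<\infty$, and define
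\[
\gamma_p(P)=\inf_{K\text{ stabilizing}}\ \limsup_{k\to\infty}\|e_k\|_p .
\]

Call a process $\{v_k\}_{k\in\Z}$ \emph{admissible} if $\sup_k\|v_k\|_2<\infty$ and $v_k-d_k$ is $\cG_k$-measurable for all large $k$. A polynomial filter with constant term $1$ preserves admissibility. The plant enters our proofs only through the next lemma.

\begin{lem}\label{reduce}
(i) If $K$ stabilizes $P$, there is an admissible $v$ with $e_k=(\chi_uv)_k$ for all large $k$.

(ii) Let $(A,B)$ be controllable, let $1\le p<\infty$, and let $d$ be stationary with $d_0\in\cL_{\bar p}$. If $v_k=d_k+\Psi(d_{k-1},d_{k-2},\dots)$ belongs to $\cL_{\bar p}$, then for each $\eps>0$ some stabilizing state feedback has $\limsup_k\|e_k\|_p\le\|(\chi v)_0\|_p+\eps$. Output feedback suffices if $P$ is minimum phase with unit delay and $x_0\in\cL_{\bar p}$.
\end{lem}

\begin{proof}
(i) In companion form, the unstable part of the state is $(v_{k-m},\dots,v_{k-1})$, and $e_k=(\chi_uv)_k$. (If $m=0$, take $v=e$.) Then $v_k-d_k=z_k-((\chi_u-1)v)_k$ is $\cG_k$-measurable. By stability, $\|v_k\|_2$ is bounded from some time on; set $v_k=0$ before that time.

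(ii) By density in $\cL_{\bar p}$, we may assume that $\Psi$ is a bounded Lipschitz function of finitely many arguments. In companion form, $x_k=(\bar v_{k-n},\dots,\bar v_{k-1})$, $e=\chi\bar v$ and $y=\rho q^\nu\psi\bar v$. The states up to time $k$ reveal $d_j=(\chi\bar v)_j-z_j$ for $0\le j<k$. Use
\[
z_k=\Psi(d_{k-1},d_{k-2},\dots)+((\chi-1)\bar v)_k,
\]
with the disturbances of negative index replaced by zero. Then $\bar v_k=v_k$ for large $k$. If $P$ is minimum phase with unit delay, the stable filter $1/(\rho\psi)$ recovers $\bar v_{k-1}$ from $y_1,\dots,y_k$, up to an exponentially decaying linear function of $x_0$. Inserting these estimates in the same law gives $\|\bar v_k-v_k\|_{\bar p}\to0$.
\end{proof}

Our first result needs no further assumption on the plant or the disturbance.

\begin{thm}\label{t1}
Consider the system \eqref{plant}, and let $1\le p\le\infty$. If a causal controller $K$ stabilizes $P$, then
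\begin{equation}\label{bound1}
\limsup_{k\to\infty}\|e_k\|_p\ \ge\ \frac{M}{\kappa_p}\,2^{\hat h_\infty(d)} .
\end{equation}
\end{thm}

\begin{proof}
We may assume that $\hat h_\infty(d)>-\infty$ and that $\limsup_k\|e_k\|_p<\mu<\infty$. Take $v$ from Lemma~\ref{reduce}(i), and choose $k_0$ so that its properties and $\|e_k\|_p\le\mu$ hold for $k\ge k_0-m$. Let $N\ge m$ and $k_1=k_0+N$. Let $\phi\ge0$ be convex and Lipschitz with $Z=\int_\R\ee^{-\phi}<\infty$, and put $f=\ee^{-\phi}/Z$. For $u=(u_{k_0-m},\dots,u_{k_1-1})\in\R^{N+m}$, define
\[
F(u)=M^N\prod_{k=k_0}^{k_1-1}f\big((\chi_uu)_k\big)\prod_{k=k_1-m}^{k_1-1}\tfrac12\ee^{-|u_k|}.
\]
The linear map that sends $u$ to the $N+m$ arguments in these products is triangular. Its determinant has magnitude $M^N$, because the coefficient of $u_{k-m}$ in $(\chi_uu)_k$ is $\pm M$. Hence $F$ is a log-concave probability density. Factor it into a marginal and conditional densities:
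\[
F(u)=F_0(u_{k_0-m},\dots,u_{k_0-1})\prod_{k=k_0}^{k_1-1}f_k(u_k|u_{k_0-m},\dots,u_{k-1}).
\]
Given the other coordinates, the first $m$ have conditional density $M^m\prod_{k=k_0}^{k_0+m-1}f((\chi_uu)_k)$. Therefore $F_0\le(M/Z)^m$. By (F1), $f_k$ is log-concave in $u_k$. Since $\log F$ is Lipschitz, so are the logarithms of its marginals and of $f_k$; being a density in $u_k$, the function $f_k$ is then bounded.

Now evaluate at $u=v$. Once $x_0$ and the seed are fixed, $v_k-d_k$ and $v_{k_0-m},\dots,v_{k-1}$ are functions of $d_0,\dots,d_{k-1}$. (If the controller also sees disturbances of negative index, see the end of the proof.) By independence,
\begin{equation}\label{step}
\E[-\log f_k(v_k|v_{k_0-m},\dots,v_{k-1})]\ge\hat h(d_k|d_0,\dots,d_{k-1}).
\end{equation}
Comparing the two expressions for $\E[-\log F(v)]$ gives
\[
\sum_{k=k_0}^{k_1-1}\E[-\log f(e_k)]\ \ge\ N\log M+\sum_{k=k_0}^{k_1-1}\hat h(d_k|d_0,\dots,d_{k-1})-O(1),
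\]
where $O(1)$ is uniform in $N$ because $\sup_k\E|v_k|<\infty$. Consequently,
\[
Z\exp\Big(\sup_{k\ge k_0}\E\phi(e_k)\Big)\ge M\,2^{\hat h_\infty(d)}.
\]
For $p<\infty$, let $\phi(t)$ increase to $|t|^p/(p\mu^p)$. Then $\E\phi(e_k)\le1/p$ and $Z\to2\Gamma(1+1/p)p^{1/p}\mu$. For $p=\infty$, take $\phi(t)=L\max\{|t|-\mu,0\}$ and let $L\to\infty$. In both cases $\kappa_p\mu\ge M2^{\hat h_\infty(d)}$, which gives \eqref{bound1}.

Finally, suppose that $d$ is stationary and that the controller sees $d_j$ for $j<0$ as well. With $x_0$ and the seed fixed, $f_k$ is then a log-concave density for $d_k$ that depends on the whole past, and its logarithm has a fixed Lipschitz constant. Replace $-\log f_k$, as a function of $d_k$, by its conditional expectation given the last $J$ past disturbances. The result is convex, has the same Lipschitz constant, and defines a function of integral at most one, by Jensen's inequality. Normalizing and letting $J\to\infty$, martingale convergence shows that the left-hand side of \eqref{step} is at least $\lim_J\hat h(d_J|d_0,\dots,d_{J-1})=\hat h_\infty(d)$. The rest of the argument is unchanged.
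\end{proof}

By Lemma~\ref{lc}, \eqref{bound1} implies \eqref{FZbound}. For i.i.d.\ disturbances it also gives $\gamma_p(P)\ge2M\min_c\E|d_0-c|/\kappa_p$, even when $d_0$ is discrete.

It should be mentioned that \citet{FZ} state their theorem with $\limsup_kh(d_k|d_0,\dots,d_{k-1})$ in place of $h_\infty(d)$. If the conditional entropies do not converge, that form can fail, so the averaging in \eqref{bound1} is needed. Take $A=\mathrm{diag}(2,0)$, $B=(1,1)^{\mathrm T}$, $C=(1,0)$ and a Gaussian $x_0$. Let the $d_k$ be independent centered Gaussians with variances alternating between $1$ and $1/4$, and let $z_0=0$ and $z_k=-\frac32y_k$ for $k\ge1$. Then $\E|x_k|^2\to10/3$, and $\E e_k^2$ has the limit points $11/5$ and $14/5$. The limit superior form would require $\limsup_k\E e_k^2\ge4$.

\subsection{From Lower Bounds to Exact Limits}

The unstable poles determine an all-pass filter and its group delay,
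\[
\Theta(q)=\frac1M\prod_{i=1}^m\frac{1-\lambda_iq}{1-q/\bar\lambda_i}=\sum_{t\ge0}\theta_tq^t,
\qquad
\tau_P(\omega)=-\frac{\mathrm d}{\mathrm d\omega}\arg\Theta[\omega]=\sum_{i=1}^m\frac{|\lambda_i|^2-1}{|\lambda_i-\ee^{\jj\omega}|^2}.
\]
The coefficients $\theta_t$ are real and summable, $|\Theta[\omega]|=1$, and $\tau_P$ is even with mean $m$. A subscript $\ell$ will refer to the plant $P_\ell$.

\begin{defn}
A sequence of plants $\{P_\ell\}$ is \emph{dispersive} if, for some $s_\ell\to\infty$, the functions $(\tau_{P_\ell}-m_\ell)/s_\ell$ converge uniformly to a function $\tau$ all of whose level sets have measure zero.
\end{defn}

For example, let $P_\ell$ have the unstable poles of a fixed plant $P$ with $M>1$, each repeated $\ell$ times. With $s_\ell=\ell$ we get $\tau(\omega)=2\sum_{k\ge1}(\sum_i\lambda_i^{-k})\cos k\omega$. This function is real analytic, and it is not constant because the power sums cannot all vanish. Hence $\{P_\ell\}$ is dispersive.

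As a second example, suppose that $m_\ell\to\infty$ and that the unstable poles stay in a compact subset of $\{|\lambda|>1,\ \mathrm{Re}\,\lambda>0\}$. Take $s_\ell=m_\ell$. Along any subsequence on which the empirical distribution of these poles converges, the limit $\tau$ is real analytic with a positive coefficient of $\cos\omega$. Every subsequence thus has a dispersive subsequence, and the conclusions below hold for the whole sequence.

\begin{thm}\label{t2}
Consider the system \eqref{plant} along a dispersive sequence $\{P_\ell\}$. Let $d$ be stationary and mixing with $d_0\in\cL_2$, and suppose that $\sigma=\|d_0-\E[d_0|d_{-1},d_{-2},\dots]\|_2>0$.

(a) If $1<p<\infty$, then
\[
\liminf_{\ell\to\infty}\frac{\gamma_p(P_\ell)}{M_\ell}\ge\frac{\sqrt{2\pi\ee}\,\sigma}{\kappa_p}.
\]

(b) If $1\le p<\infty$, $d_0\in\cL_{\bar p}$, and the plants are controllable, then
\[
\limsup_{\ell\to\infty}\frac{\gamma_p(P_\ell)}{M_\ell}\le\frac{\sqrt{2\pi\ee}\,\sigma}{\kappa_p}.
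\]
This is achieved by state feedback, and by output feedback if the plants are minimum phase with unit delay and $x_0\in\cL_{\bar p}$.
\end{thm}

The idea is that a disturbance reaches the error signal through $\Theta_\ell$, which has two effects. It makes the disturbance nearly Gaussian. It also delays some frequencies much longer than others, so the controller can use the latter to reshape a signal whose slower components it already knows. Accordingly, for $r\ge2$ let
\[
\cT_r=\{\omega\in\T^r:\ \tau(\omega_i)>\tau(\Sigma\omega)\text{ for all }i\},
\]
and call a function $X$ of $g$ \emph{triangular} if $X_r=0$ almost everywhere outside $\cT_r$ for all $r\ge2$. The limit $\tau$ is continuous and even, so $\cT_r$ is invariant under permutations and under $\omega\mapsto-\omega$. For $r\ge2$ the pair $(\omega_i,\Sigma\omega)$ is uniform on $\T^2$, so the ties $\tau(\omega_i)=\tau(\Sigma\omega)$ form a null set.

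The proof rests on two lemmas. The first shows that triangular functions approach the entropy bound.

\begin{lem}\label{key}
For $1\le p<\infty$ and $\eps>0$, there is a triangular $X$ of finite order with $\GM(X)=1$ and $\|X\|_p\le c_p+\eps$.
\end{lem}

\begin{proof}
Since $c_p$ is continuous in $p$, we may assume $p>1$. The density proportional to $\ee^{-|t|^p/p}$ has $\cL_p$ norm $1$ and entropy $\log\kappa_p$. Define an even function $\phi$ by $\phi(0)=\phi'(0)=0$, with $\phi''(t)$ equal to $(p-1)|t|^{p-2}$ clipped to an interval $[a,b]\subset(0,\infty)$. Let $\xi_0$ have density proportional to $\ee^{-\phi}$. By dominated convergence, $\|\xi_0\|_p2^{-h(\xi_0)}\to1/\kappa_p$ as $a\to0$ and $b\to\infty$. In view of Lemma~\ref{finite} and scaling, it suffices to find, for fixed $a$ and $b$, a centered triangular $X$ with
\begin{equation}\label{goal}
\|X\|_p\le\|\xi_0\|_p,\qquad \GM(X)\ge2^{h(\xi_0)}/\sqrt{2\pi\ee}.
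\end{equation}

\emph{Step 1: innovations along frequency.}
Let $N$ be odd, and let $\xi=(\xi_k)_{k\in\Z/N\Z}$ consist of independent copies of $\xi_0$. List the frequencies $2\pi i/N$, $0\le i<N/2$, as $\varpi_1,\varpi_2,\dots$ in order of nonincreasing $\tau$. Let $V_j\subset\R^N$ be spanned by $(\cos k\varpi_j)_k$ and $(\sin k\varpi_j)_k$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Put
\[
\cF_j=\sigma(\Pi_1\xi,\dots,\Pi_j\xi),\qquad \Delta_j=\Pi_j\xi-\E[\Pi_j\xi|\cF_{j-1}].
\]
This construction commutes with the cyclic shift, and the $V_j$ are inequivalent irreducible real representations of that shift. Hence $\E\Delta_j\Delta_j^{\mathrm T}=\alpha_j^2\Pi_j$ for some $\alpha_j\ge0$. By (F2), $\alpha_j\le a^{-1/2}$. For a unit vector $u\in V_j$, the derivative of $\langle u,\Delta_j\rangle$ in the direction $u$ is $1$. Integration by parts gives
\[
1=\E[\langle u,\Delta_j\rangle\langle u,\phi'(\xi)\rangle]\le\alpha_j\sqrt{\E\phi''(\xi_0)}\le\alpha_j\sqrt b ,
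\]
where $\phi'$ acts coordinatewise. Define $g^N=\sum_j\Delta_j/\alpha_j$. This vector has identity covariance. The matrix $\E\,\xi(g^N)^{\mathrm T}$ commutes with the shift, so it has no blocks between different $V_j$, and
\begin{equation}\label{cross}
\E\,\xi(g^N)^{\mathrm T}=\sum_j\alpha_j\Pi_j .
\end{equation}
The chain rule and the maximum-entropy property of Gaussian vectors yield
\begin{equation}\label{chain}
Nh(\xi_0)=\sum_jh(\Delta_j|\cF_{j-1})\le\sum_j\dim V_j\,\log\big(\sqrt{2\pi\ee}\,\alpha_j\big).
\end{equation}

\emph{Step 2: the innovations become Gaussian.}
Extend $\xi$ and $g^N$ periodically to $\Z$. For a real $f\in\ell_1(\Z)$ with periodization $\bar f\in\R^N$, write
\[
g^N(f)=\sum_{t\in\Z}f_tg^N_{t}=\sum_jY_j,\qquad Y_j=\langle\Pi_j\bar f,\Delta_j\rangle/\alpha_j ,
\]
and define $\xi(f)$ in the same way. The $Y_j$ are martingale differences, and $\sum_j\E Y_j^2=|\bar f|^2\to\|f\|_2^2$ as $N\to\infty$. Since $|\Pi_j\bar f|\le\sqrt{2/N}\|f\|_1$, conditional Jensen and (F4) give $\E Y_j^4=O(N^{-2})$. Therefore $\E\max_jY_j^2\to0$.

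Now regard $Y_j$ as a function of $\xi$. It is a linear function minus a function of $\Pi_1\xi,\dots,\Pi_{j-1}\xi$, so its gradient is $\cF_{j-1}$-measurable. For unit vectors $u\in V_j$ and $u'\in V_1\oplus\dots\oplus V_{j-1}$, differentiating the conditional density gives
\[
\partial_{u'}\E[\langle u,\xi\rangle|\cF_{j-1}]=-\mathrm{Cov}\big(\langle u,\xi\rangle,\langle u',\phi'(\xi)\rangle\,\big|\,\cF_{j-1}\big).
\]
By (F2) for the conditional density, this has magnitude at most $b/a$. Thus $|\nabla Y_j|=O(N^{-1/2})$ uniformly. The vectors $Y_j\nabla Y_j$ are again martingale differences, and so (F2) gives
\[
\mathrm{Var}\sum_jY_j^2\le\frac4a\,\E\Big|\sum_jY_j\nabla Y_j\Big|^2=\frac4a\sum_j\E\big[Y_j^2|\nabla Y_j|^2\big]=O(1/N).
\]
By (F3), $g^N(f)\to\mathcal N(0,\|f\|_2^2)$.

Pass to a subsequence along which the finite-dimensional distributions of $(\xi,g^N)$ converge to those of a jointly stationary pair $(\xi,g)$. Second moments are bounded, so the convergence extends to linear functionals with $\ell_1$ coefficients. By the above, $g$ is i.i.d.\ standard Gaussian. We set
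\[
X=\E[\xi_0|g].
\]
This variable is centered and satisfies the first inequality in \eqref{goal}.

\emph{Step 3: the first kernel.}
Let $\alpha^N$ be the step function on $\T$ equal to $\alpha_j$ on the arcs of length $2\pi/N$ centered at $\pm\varpi_j$. Its values lie in $[b^{-1/2},a^{-1/2}]$. The products $\xi_0g^N_t$ are uniformly integrable, so \eqref{cross} shows that $\alpha^N\to X_1$ weakly. In particular, $X_1$ takes values in the same interval. Integrating $\ln\alpha^N\le\ln X_1+\alpha^N/X_1-1$ gives $\int\log X_1\ge\limsup_N\int\log\alpha^N$. With \eqref{chain}, this proves the second inequality in \eqref{goal}.

\emph{Step 4: triangularity.}
Fix $c\in\R$. Let $\mathcal S_+$ and $\mathcal S_-$ be the spaces of real $f\in\ell_1(\Z)$ whose Fourier transforms vanish outside $\{\tau>c\}$ and $\{\tau<c\}$, respectively. For finite $N$, let $j_c$ be the number of indices with $\tau(\varpi_j)>c$. If $f^+\in\mathcal S_+$, then $\xi(f^+)$ and $g^N(f^+)$ are $\cF_{j_c}$-measurable. If $f^-\in\mathcal S_-$, the corresponding $Y_j$ vanish for $j\le j_c$.

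Reweight the probability by a bounded positive continuous function of finitely many variables $\xi(f^+)$ and $g^N(f^+)$. The $Y_j$ associated with $f^-$ remain martingale differences, and the hypotheses of (F3) persist with the same limit. Since $\mathcal S_-$ is a linear space, it follows that in the limit the family $\{g(f^-)\}$ is independent of the family $\{\xi(f^+),g(f^+)\}$.

The set $\{\tau=c\}$ is null, so the variables $g(f^+)$ and $g(f^-)$ together generate $\sigma(g)$. Hence $\E[\xi(f^+)|g]$ depends only on the spectral part of $g$ in $\{\tau>c\}$. Its kernels, which are $\big(\sum_tf^+_t\ee^{\jj t\Sigma\omega}\big)X_r(\omega)$, therefore vanish outside $\{\tau>c\}^r$. Using countably many $f^+$ and all rational $c$, we find that, almost everywhere on $\{X_r\ne0\}$, the inequality $\tau(\Sigma\omega)>c$ implies $\tau(\omega_i)>c$ for all $i$. Thus $\tau(\omega_i)\ge\tau(\Sigma\omega)$ there. Ties are null for $r\ge2$, so $X$ is triangular.
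\end{proof}

The second lemma transfers functions of Gaussian noise to the actual disturbance. Let $\beta_k$ be a fixed bounded function of $(d_k,d_{k-1},\dots)$ with $\E[\beta_k|\cG_k]=0$ and $\E\beta_k^2=1$. For a list of kernels $H=(H_1,\dots,H_R)$, define the stationary process
\[
Q(H)_k=\sum_{r=1}^R\ \sum_{t_1,\dots,t_r\text{ distinct}}\check H_r(t)\,\beta_{k-t_1}\cdots\beta_{k-t_r}.
\]
As before, filtering $Q(H)$ by $F$ multiplies $H_r$ by $F[\Sigma\omega]$.

\begin{lem}\label{transfer}
Let $d$ be stationary and mixing, let $\{P_\ell\}$ be dispersive, and let $1\le s<\infty$.

(i) The series converges in $\cL_s$, and $\|Q(H)_0\|_s\le C\sum_r\|H_r\|_2$, where $C$ depends only on $s$, $R$ and $\|\beta_0\|_\infty$.

\noindent Moreover, let $X$ have finite order, and put $X^\ell_r(\omega)=X_r(\omega)\,\overline{\Theta_\ell[\Sigma\omega]}\,\prod_{i=1}^r\Theta_\ell[\omega_i]$, so that $X_1^\ell=X_1$. Then the following hold as $\ell\to\infty$.

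(ii) For $r\ge2$, the sums of $|\check X_r^\ell(t)|^2$ over $\{\min_it_i>0\}$ and over $\{\min_it_i\ge0\}$ both tend to $\int_{\cT_r}|X_r|^2$.

(iii) $\|(\Theta_\ell Q(X^\ell))_0\|_s\to\|X\|_s$.
\end{lem}

\begin{proof}
(i) Given $d$, draw independent signs $\epsilon_k$ with means $\beta_k/\|\beta_0\|_\infty$. A nonempty product of distinct $\beta_k$ has mean zero, by conditioning on the past of its latest factor. The same is then true of the $\epsilon_k$, which are therefore unconditionally independent and uniform. For finitely many nonzero coefficients, $Q(H)_0$ is the conditional expectation given $d$ of the same polynomial in the variables $\|\beta_0\|_\infty\epsilon_k$. Jensen's inequality and (F4) give the bound, and the general case follows by completion.

(ii) For fixed $u\in\R$, dispersiveness gives, uniformly in $\omega$,
\[
\Theta_\ell[\omega+u/s_\ell]\,\overline{\Theta_\ell[\omega]}=\exp\big(-\jj um_\ell/s_\ell-\jj u\tau(\omega)+o(1)\big).
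\]
Let $u\in\R^r$. By Parseval's identity and the continuity of translation in $\cL_2$,
\[
\sum_t|\check X_r^\ell(t)|^2\ee^{-\jj\langle u,t\rangle/s_\ell}
=\int X_r^\ell(\omega+u/s_\ell)\overline{X_r^\ell(\omega)}
\ \longrightarrow\ \int|X_r|^2\,\ee^{-\jj\sum_iu_i(\tau(\omega_i)-\tau(\Sigma\omega))},
\]
since the terms containing $m_\ell$ cancel. By L\'evy's continuity theorem, the measure with masses $|\check X^\ell_r(t)|^2$ at the points $t/s_\ell$ converges weakly to the image of $|X_r|^2\,\mathrm d\omega$ under $\omega\mapsto(\tau(\omega_i)-\tau(\Sigma\omega))_i$. The limit does not charge the boundary of the positive orthant, which proves (ii).

(iii) The same computation shows that the distribution of $(t-m_\ell)/s_\ell$ under the weights $\theta_{\ell,t}^2$ converges to the distribution of $\tau$. The latter has no atoms, so $\max_t|\theta_{\ell,t}|\to0$.

The process $\Theta_\ell Q(X^\ell)$ has the kernels $X_r\prod_i\Theta_\ell[\omega_i]$. By (i), (F4) and polarization, we may assume that each $\check X_r$ is a finite linear combination of tensor powers $f^{\otimes r}$ of finitely supported sequences. For such an $f$, the convolution $f^\ell=\theta_\ell*f$ has $\|f^\ell\|_2=\|f\|_2$ and $\|f^\ell\|_\infty\to0$. Put $S_i=\sum_t(f^\ell_t\beta_{-t})^i$. Then $S_i\to0$ uniformly for $i\ge3$. Also $S_2\to\|f\|_2^2$ in $\cL_2$, because $\mathrm{Cov}(\beta_0^2,\beta_t^2)\to0$ by mixing. By (F3) and linearity, $S_1$ converges in distribution to $\sum_tf_tg_{-t}$, jointly for finitely many $f$.

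The sum over distinct indices associated with $(f^\ell)^{\otimes r}$ is $r!$ times the coefficient of $u^r$ in
\[
\prod_t(1+uf^\ell_t\beta_{-t})=\exp\big(uS_1-u^2S_2/2+u^3S_3/3-\cdots\big).
\]
It thus converges to $r!$ times the coefficient of $u^r$ in $\exp(u\sum_tf_tg_{-t}-u^2\|f\|_2^2/2)$, which is the $r$th Wick power of $\sum_tf_tg_{-t}$. Hence $(\Theta_\ell Q(X^\ell))_0\to X$ in distribution. Part (i), with a larger exponent, provides uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Fix $0<\eps<\sigma/2$, and let $\tilde d_k=d_k-\E[d_k|d_{k-1},d_{k-2},\dots]$. Truncating $\tilde d_k$ at a high level and subtracting the conditional mean, we obtain
\[
\tilde d_k=\sigma'\beta_k+\beta'_k,\qquad|\sigma'-\sigma|\le\eps .
\]
Here $\beta$ is as in Lemma~\ref{transfer}, and $\beta'$ is a stationary martingale-difference sequence with $\|\beta_0'\|_2\le\eps$. In part (b) we can also ensure $\|\beta'_0\|_{\bar p}\le\eps$.

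\emph{Part (b).}
Let $X$ be triangular and of finite order, with $\GM(X)=1$. Rephase it so that $\check X_1(0)=1$ and $\check X_1(t)=0$ for $t<0$. Form $H^\ell$ from $X^\ell$ by deleting, for $r\ge2$, all coefficients with $\min_it_i\le0$. By Lemma~\ref{transfer}(ii), the deleted parts tend to zero in $\cL_2$. Put
\[
u=\sigma'Q(H^\ell)+\beta' .
\]
Then $u_k-d_k$ is a fixed function of $(d_{k-1},d_{k-2},\dots)$. By Lemma~\ref{transfer}(i), (iii) and (F4),
\begin{equation}\label{up}
\limsup_\ell\|(\Theta_\ell u)_0\|_p\le(\sigma+\eps)\|X\|_p+\sqrt{C_{\bar p}}\,\eps .
\end{equation}

For fixed $\ell$, factor $\chi_\ell=M_\ell\Theta_\ell O$, where the polynomial $O$ has constant term $1$ and no zeros in $|q|<1$. For $0<\delta<1$, let $v=O(\delta q)^{-1}u$. This filter is causal and summable with constant term $1$, so Lemma~\ref{reduce}(ii) applies to $v$. As $\delta\to1$, the ratio $O(q)/O(\delta q)$ tends to $1$ almost everywhere on $|q|=1$, where its magnitude is at most $2^{\deg O}$. By dominated convergence, Lemma~\ref{transfer}(i) and (F4), we get $(\chi_\ell v)_0\to M_\ell(\Theta_\ell u)_0$ in $\cL_{\bar p}$. Hence $\gamma_p(P_\ell)\le M_\ell\|(\Theta_\ell u)_0\|_p$, using the controllers of Lemma~\ref{reduce}(ii). Letting $\eps\to0$ in \eqref{up} gives
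\begin{equation}\label{star}
\limsup_\ell\gamma_p(P_\ell)/M_\ell\le\sigma\|X\|_p .
\end{equation}
Part (b) now follows from Lemma~\ref{key}.

\emph{Part (a): a dual certificate.}
Apply \eqref{star} to an i.i.d.\ standard Gaussian disturbance and to controllable plants with the same unstable poles as the $P_\ell$. For that disturbance, Theorem~\ref{t1} gives $\gamma_p\ge c_pM_\ell$. It follows that $\|X\|_p\ge c_p$ on the set
\[
\mathcal C=\{X\text{ triangular of finite order}:\ X_1>0,\ \GM(X)\ge1\},
\]
which is convex because the logarithm is concave. By the Hahn--Banach theorem, there is a function $W$ of $g$ with $\|W\|_{p'}\le1$ and $\E[WX]\ge c_p$ for all $X\in\mathcal C$.

For $r\ge2$, adding any real multiple of $I_r(W_r1_{\cT_r})$ preserves $\mathcal C$. Hence $W_r=0$ on $\cT_r$. Next, for $\delta>0$ let $G_\delta=2^{\int\log(|W_1|+\delta)}$. Testing with $X=I_1(G_\delta/(|W_1|+\delta))$ gives $c_p\le G_\delta$, and letting $\delta\to0$ gives $\GM(W)\ge c_p$.

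Replace $W(g)$ by $(W(g)-W(-g))/2$, which is centered. Then apply Lemma~\ref{finite} in $\cL_{p'}$, and rephase. We obtain a $W$ of finite order with
\[
\|W\|_{p'}\le1+\eps,\qquad \check W_1(0)\ge c_p,\qquad \check W_1(t)=0\ \ (t>0),\qquad W_r=0\text{ on }\cT_r\ \ (r\ge2).
\]
Form $H^\ell$ from $W^\ell$ by deleting, for $r\ge2$, all coefficients with $\min_it_i\ge0$, and put $\eta=Q(H^\ell)$ and $\zeta=\Theta_\ell\eta$. By Lemma~\ref{transfer},
\begin{equation}\label{dual}
\limsup_\ell\|\zeta_0\|_{p'}\le1+\eps .
\end{equation}
Apart from $\check W_1(0)\beta_k$, every monomial in $\eta_k$ has its latest factor after time $k$. Thus $\E[\eta_k|\cG_{k+1}]=\check W_1(0)\beta_k$. For every admissible $v$ and all large $k$, it follows that
\begin{equation}\label{pair}
\E[v_k\eta_k]=\check W_1(0)\,\E[v_k\beta_k]=\check W_1(0)\,\E[\tilde d_0\beta_0]\ge c_p(\sigma-2\eps).
\end{equation}

\emph{Part (a): conclusion.}
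Fix $\ell$ and a stabilizing controller. Apply the filter $\prod_i(1-q/\bar\lambda_i)$ to the process in Lemma~\ref{reduce}(i). This gives an admissible $v$ with $e_k=M_\ell(\Theta_\ell v)_k$ for large $k$. Since $\Theta_\ell$ is all-pass, $\sum_t\theta_{\ell,t}\zeta_{k+t}=\eta_k$. Since $\theta_\ell$ is summable and $v,\zeta$ are bounded in $\cL_2$, shifting the summation index gives, as $N\to\infty$,
\[
\frac1N\sum_{k=1}^N\E[(\Theta_\ell v)_k\zeta_k]=\frac1N\sum_{k=1}^N\E[v_k\eta_k]+o(1).
\]
By H\"older's inequality and \eqref{pair},
\[
\|\zeta_0\|_{p'}\,\limsup_k\|e_k\|_p\ge M_\ell\,c_p(\sigma-2\eps).
\]
The process $\zeta$ does not depend on the controller. Take the infimum over controllers, use \eqref{dual}, and let $\eps\to0$.
\end{proof}

Gaussian choices of $f$ in the definition of $\hat h$ show that $2^{\hat h_\infty(d)}\le\sqrt{2\pi\ee}\,\sigma$. The constant in Theorem~\ref{t2}(a) is therefore at least as large as that in Theorem~\ref{t1}. Dispersiveness cannot be replaced by high order alone. For $\chi(q)=1-Mq^n$ and i.i.d.\ uniform signs $d_k$, the choice $v=d$ gives $\gamma_p\le M+1$ for every $n$. If $p>2$, then $c_p>1$, and this is less than $c_pM$ for large $M$.

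\subsection{Special Cases}

\subsubsection{When $p=2$}

Here $c_2=1$, and \eqref{main} agrees with the classical minimum variance $M^2\sigma^2$. One can take $X=W=g_0$ in the proof, so no nonlinear shaping is involved. For other $p$ the nonlinear terms matter. With a Gaussian disturbance, a stabilizing LTI controller produces a Gaussian steady-state error of variance at least $M^2\sigma^2$. Its $\cL_p$ norm is then at least $M\sigma\|g_0\|_p$. The factor $\|g_0\|_p$ grows like $\sqrt p$, whereas $c_p\le\sqrt{\pi\ee/2}<2.07$ for all $p$.

\subsubsection{When $p=\infty$}

\begin{cor}
Consider the system \eqref{plant} along a dispersive sequence $\{P_\ell\}$. If $d$ is i.i.d.\ and its support has diameter $D\in(0,\infty)$, then
\[
\liminf_{\ell\to\infty}\frac{\gamma_\infty(P_\ell)}{M_\ell}\ge\sqrt{\frac{\pi\ee}2}\ \frac D2 .
\]
\end{cor}

\begin{proof}
Choose a distribution $\mu'$ that is absolutely continuous with respect to that of $d_0$ and has standard deviation at least $D/2-\eps$. Suppose that a stabilizing controller has $|e_k|\le R$ almost surely for large $k$, and take $v$ from Lemma~\ref{reduce}(i). The filter $\chi_u$ has a summable anticausal inverse, so $|v_k|$ is also almost surely bounded by a constant for large $k$.

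Each of these bounds involves only finitely many of $d_0,d_1,\dots$. They therefore remain valid when these disturbances are i.i.d.\ with distribution $\mu'$, any disturbances of negative index being counted as part of the seed. Thus $v$ is admissible for the new disturbance, and $\limsup_k\|(\chi_uv)_k\|_p\le R$. This is all that the proof of Theorem~\ref{t2}(a) uses about the controller. Hence $\liminf_\ell\gamma_\infty(P_\ell)/M_\ell\ge c_p(D/2-\eps)$. Let $\eps\to0$ and $p\to\infty$.
\end{proof}

Since $2^{h(d_0)}\le D$, this exceeds the constant in \eqref{FZbound} by a factor of at least $\sqrt{\pi\ee/2}>2$, for every such distribution.

\subsection{A Power-Spectral Characterization}

\begin{cor}
Let $\{P_\ell\}$ be a dispersive sequence of controllable plants, and let $1<p<\infty$. Suppose that $d$ has power spectrum $S_d$ and is one of the following: a stationary Gaussian process with $\log S_d$ integrable, or the output of a causal summable filter with a causal summable inverse, driven by nonconstant i.i.d.\ noise in $\cL_{\bar p}$. Then
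\[
\lim_{\ell\to\infty}\frac{\gamma_p(P_\ell)}{M_\ell}=\frac{\sqrt{2\pi\ee}}{\kappa_p}\ 2^{\frac1{2\pi}\int_{-\pi}^{\pi}\log\sqrt{S_d(\omega)}\,\mathrm d\omega}.
\]
In the Gaussian case this also holds for $p=1$.
\end{cor}

\begin{proof}
In both cases $d$ is mixing and its best predictor is affine. The Kolmogorov--Szeg\H{o} formula then identifies $\sigma$ with the last factor, and Theorem~\ref{t2} applies. In the Gaussian case $2^{h_\infty(d)}=\sqrt{2\pi\ee}\,\sigma$, so Theorem~\ref{t1} supplies the lower bound for $p=1$.
\end{proof}

The spectral bound of \citet{FZ} carries an additional factor $2^{-J_\infty(d)}\le1$, where $J_\infty(d)$ is the negentropy rate. In the setting of the corollary, removing that factor gives the exact limit.

\subsection{From Plant Input to Plant Output}

Let $\gamma_p^y(P)$ be defined like $\gamma_p(P)$, with $y_k$ in place of $e_k$, and put $M^y=|\rho|\prod_i\max\{1,|\varphi_i|\}$.

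\begin{cor}
For controllable plants with nonzero transfer functions, Theorem~\ref{t1} holds with $y_k$ and $M^y$ in place of $e_k$ and $M$. Theorem~\ref{t2} holds for $\gamma_p^y$ and $M^y$, with state feedback in part (b), if dispersiveness is defined through the zeros with $|\varphi_i|>1$ instead of the unstable poles.
\end{cor}

\begin{proof}
In companion form, $y_{k+\nu}/\rho=(\psi\bar v)_k$. Under a stabilizing controller, $\bar v$ is admissible once its early values are set to zero. Absorbing into $\bar v$ the factors of $\psi$ with $|\varphi_i|\le1$ gives Lemma~\ref{reduce}(i) for $y_{k+\nu}/\rho$, with the zeros in the role of the poles. The state feedback in Lemma~\ref{reduce}(ii) gives that part with $\psi$ in place of $\chi$. The proofs of both theorems then apply as written.
\end{proof}

\subsection{Generality of the Performance Bounds}

The lower bounds allow the controller to be nonlinear, time varying and randomized, and to know the initial state and all past disturbances. They therefore hold under any more restricted sensing. Neither the disturbance nor the initial state needs a density. The upper bounds are more specific: they use state feedback, or an output from which the state can be recovered asymptotically.

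\section{Conclusion}

In this paper, we have strengthened the entropic $\cL_p$ bound for single-input LTI plants by passing to the log-concave entropy rate. For dispersive sequences of controllable plants, $1<p<\infty$, and stationary mixing disturbances with the stated moments, we have raised the bound to its Gaussian value and shown that nonlinear feedback attains it asymptotically.

Several questions remain open. Theorem~\ref{t2} gives no rate of convergence, and its controllers come from a compactness argument. For $p=\infty$ we have only a lower bound, and for $p=1$ the exact limit is established only for Gaussian disturbances. The exact optimum for a fixed plant and $p\ne2$ is not determined here.

\end{document}
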